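# K-means with Checked Updates Has Polynomial Smoothed Complexity under Every Fair Pull Schedule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proactive data-parallel (PDP) training lets a parameter server recompute the model whenever it chooses, from whatever work has been finished. For K-means, the known polynomial smoothed bound on Lloyd's method does not cover this, because it assumes that all points are reassigned between two updates. We remove that assumption. The data are $N$ points of $[0,1]^d$ perturbed by Gaussian noise of standard deviation $\sigma$. We require that every point is re-evaluated within any $W$ consecutive updates, and that a point moves only to a strictly closer current centroid. Then every fixed moment of the number of updates before an exact fixed point is polynomial in $N$, $d$, $W$ and $1/\sigma$. This holds for any number of clusters, even if the initial assignment and the schedule are chosen after the noise is revealed. Synchronous PDP meets the second requirement automatically. Asynchronous PDP does not, and we show that it can cycle forever on perturbed data although no result is more than one version old. A check of two distances per proposed move restores the guarantee.

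## KEYWORDS

K-means, smoothed analysis, asynchronous distributed computation, stragglers, expectation-maximization

## 1 INTRODUCTION

K-means is a standard tool for clustering large datasets, and it is routinely trained on many machines. In the Bulk Synchronous Parallel (BSP) model with full batches, the workers reassign all their points and the server then recomputes the centroids. This is exactly Lloyd's method. It can take exponentially many iterations [17]. However, Arthur, Manthey and Röglin [1] proved that its expected number of iterations is polynomial after a small Gaussian perturbation of any input.

Full batches make every worker wait for the slowest one, so several systems update the centroids from partial results [18, 19]. The proactive data-parallel (PDP) framework of Zhao, Zhou and Gao [20] allows the server to pull results at any moment. In its asynchronous variant, APDP, workers keep computing with the previous centroids while the new ones are in transit. The premise of these designs is that the barrier can be dropped without losing the convergence guarantees of BSP. The theorem in [20] supports this premise for gradient descent on convex losses. It does not cover K-means, one of the main applications of that paper.

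Polynomial bounds for K-means are known at the two ends of the range of schedules. One end is the full batch [1]. At the other, one point moves per update, and the number of moves is polynomial in the size and the spread of the data [4]. Neither argument reaches the schedules in between. When several points move together, their effects on a centroid can cancel. When only some points move, two clusters need not be separated by a hyperplane, and their centroids can be exponentially close. The proof in [1] uses hyperplane separation to exclude this case.

In this paper, we prove a polynomial smoothed bound for all fair schedules at once. We use the model of [1]: points of the unit cube receive independent Gaussian noise of standard deviation $\sigma$, and empty clusters are deleted. An execution is *valid* if points move only to strictly closer current centroids. It is *$W$-fair* if every point is evaluated, and the result delivered, within any $W$ consecutive updates. Our contributions are the following.

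- We prove that every fixed moment of the length of the longest valid $W$-fair execution is polynomial in $N$, $d$, $W$ and $1/\sigma$ (Theorem 5.1). The first moment with $W=1$ is the polynomial bound of [1].
- For the same executions, we give a high-probability bound with explicit exponents (Theorem 5.2).
- We show that APDP can fail to converge. For $\sigma$ of order $1/\sqrt{d+\log N}$, there is an input and a schedule on which, with high probability, $3/7$ of the points change cluster at every update forever (Theorem 6.1). A local check makes APDP valid, so both bounds apply to its fair executions.

The main new idea is a way to handle nearly coincident centroids. Suppose the objective barely decreases during a pass over the data. Fairness then forces the centroids into tight groups that are far from each other. We treat each group as one cluster and show that points cannot move between groups. All further progress must therefore push apart the centroids inside a group, and it does so at a geometric rate. Even an exponentially tight group can stay tight for only polynomially many passes.

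Section 2 recalls K-means and the smoothed model, and Section 3 defines the schedules and the check. Section 4 establishes properties of perturbed data, which Section 5 uses to prove convergence. Section 6 gives the execution that cycles. Section 7 discusses related works, and Section 8 concludes.

## 2 K-MEANS ALGORITHM

In this section, we fix the notation for K-means and then describe the input model.

### 2.1 Assignments and Centroids

The data are $x_1,\dots,x_N\in\mathbb R^d$, and there are $K$ clusters, with $2\le K\le N$. We identify a point with its index. At time $t$, point $i$ has label $z_i^t$. Cluster $a$ has point set $C_a^t$ and centroid $\theta_a^t$, the mean of that set. A cluster that becomes empty is deleted permanently. The objective is

$$Q^t=\sum_{i=1}^N\|x_i-\theta^t_{z_i^t}\|^2 .$$

*Update $t$* takes $z^t$ to $z^{t+1}$. In a distributed implementation, workers report changes to the sum and the size of each cluster [20, Section 2.2]. The server's centroids are thus the means under the latest reported labels. An assignment is a *fixed point* if every point is assigned to a nearest centroid.

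### 2.2 Smoothed Inputs

As in [1, 14], an adversary chooses $\bar x_1,\dots,\bar x_N\in[0,1]^d$. The data are $x_i=\bar x_i+\sigma g_i$, where the $g_i$ are independent standard Gaussian vectors and $0<\sigma\le1$.

We use three standard facts. The point $x_i$ lies within distance $w$ of a fixed hyperplane with probability at most $w/\sigma$. It lies in a fixed ball of radius $w$ with probability at most $(w/\sigma)^d$. Finally, $\Pr[\|g_i\|>\sqrt d+w]\le e^{-w^2/2}$. The letter $C$ without a subscript denotes absolute constants.

## 3 FAIR PULL SCHEDULES

We first state two conditions on an execution. We then relate them to synchronous and asynchronous PDP.

### 3.1 Overview of the Model

An execution is a sequence $z^0,z^1,\dots$ of assignments.

**Validity.** If update $t$ moves point $i$ from cluster $a$ to cluster $b$, then $\|x_i-\theta_b^t\|<\|x_i-\theta_a^t\|$.

**$W$-fairness.** For every $t$ and $i$, there are times $t\le s\le u<t+W$ and a cluster $b$ whose centroid is nearest to $x_i$ at time $s$, such that either $b$ has been deleted by time $u$ or

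$$\|x_i-\theta^u_{z_i^{u+1}}\|\le\|x_i-\theta_b^u\|. \tag{1}$$

Here $s$ is the version that the worker reads, $b$ is its proposal, and $u$ is the update at which the proposal is delivered.

An *epoch* is any block of $W$ consecutive updates. Let $T$ be the first time at which $z^T$ is a fixed point. By validity, nothing changes after time $T$. By fairness, every epoch that starts before $T$ changes some label.

Expanding squares gives

$$Q^t-Q^{t+1}=\sum_i\Big(\|x_i-\theta^t_{z_i^t}\|^2-\|x_i-\theta^t_{z_i^{t+1}}\|^2\Big)+\sum_a|C_a^{t+1}|\,\|\theta_a^{t+1}-\theta_a^t\|^2 . \tag{2}$$

In a valid execution every term is nonnegative, and every move decreases $Q$ strictly. Hence $T\le WK^N$. Let $T^*$ be the maximum of $T$ over all initial assignments and all valid $W$-fair executions on the given data.

The *drop* of a block of updates is the decrease of $Q$ over it. If no cluster is deleted in the block, its *movement* is $h=\sum_t\max_a\|\theta_a^{t+1}-\theta_a^t\|$. For a block of $n$ updates with drop $\Delta$, Equation (2) gives

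$$h\le\sqrt{n\Delta}. \tag{3}$$

It also shows that each move in the block shortens the distance from the point to its centroid by at most $\sqrt\Delta$.

### 3.2 Synchronous PDP

In synchronous PDP, each processed point is assigned to a nearest current centroid, keeping its label in case of a tie. This is valid. It is $W$-fair if every worker covers its partition within any $W$ consecutive pulls. Subject to this, the pull times, the worker speeds and the processing order are arbitrary. Incremental K-means with $B$ mini-batches per pass is also covered, with $W=2B$, even if the data are reordered in every pass.

### 3.3 Asynchronous PDP with a Check

In APDP, a proposal delivered at update $t$ is computed from $\theta^t$ or from $\theta^{t-1}$. A stale proposal can violate validity. We add the following rule.

> **Check.** Before reporting at update $t$ that point $i$ moves from $a$ to $b$, test whether $\|x_i-\theta_b^t\|<\|x_i-\theta_a^t\|$. If not, keep the label $a$.

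If a point was processed several times since the last pull, we use its last proposal. The check costs $O(d)$ per proposed move, whereas scanning all centroids costs $O(Kd)$ per point. When messages arrive in order, an APDP worker already holds $\theta^t$ when it answers the pull that produces $\theta^{t+1}$. The check then needs no extra communication.

With the check, every execution is valid and every delivered proposal satisfies (1). Suppose that every point has a proposal delivered within any $W_0$ consecutive updates, and that proposals are at most $D$ versions old. Then the execution is $(W_0+D)$-fair. For APDP, $D=1$.

## 4 PROPERTIES OF PERTURBED DATA

This section concerns only the data. We first treat general position, then relations among a few points, and finally large sets of moves whose effects cancel.

We use positive parameters $R,\delta,\eta,\omega$, chosen in Section 5, that satisfy

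$$\delta\le\sigma\le R,\qquad \rho:=R/\sigma,\qquad \xi:=36\rho^2\eta/\delta\le K^{-2}. \tag{4}$$

In particular, $\eta\le\delta/36$ and $\eta/\sigma\le\xi$.

### 4.1 General Position

Let $\mathcal B$ be the ball of diameter $R$ around the center of the unit cube. We use two conditions.

- **(P1)** All data points lie in $\mathcal B$.
- **(P2)** The means of any two disjoint nonempty sets of points are at least $\omega$ apart.

Under (P1), every assignment has $Q\le NR^2$.

Two disjoint nonempty sets of points form a *flat pair* if their means are within $\delta$ and the points of their union have average distance at most $\delta$ from some hyperplane.

**LEMMA 4.1.**

*(a) Condition (P2) fails with probability at most $6^N\omega/\sigma$.*

*(b) For $k\ge1$, the probability that some $d+k$ points have average distance at most $\delta$ from a hyperplane is at most $\binom Nd\binom Nk\big((d+k)\delta/\sigma\big)^k$.*

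*(c) A flat pair exists with probability at most $(CN^2\delta/\sigma)^d$.*

*Proof.* For disjoint sets with $n$ points in total, the difference of the means is a spherical Gaussian with variance at least $4\sigma^2/n$ per coordinate. There are at most $3^N$ pairs of sets, and considering one coordinate gives (a).

For (b), project the $d+k$ points onto the hyperplane. Almost surely the data are in general position, so the projections affinely span it. Choose $d$ projections that span a simplex of maximum volume. Every other projection is an affine combination of these with coefficients in $[-1,1]$. Apply the same combination to the $d$ original points. The result differs from the corresponding data point by at most the sum of all $d+k$ distances. Thus the other $k$ points lie within $(d+k)\delta$ of the hyperplane through the chosen points. A union bound gives (b).

For (c), a flat pair with at least $2d$ points is covered by (b) with $k=d$, applied to its $2d$ points nearest to the hyperplane. The bound is at most $(2e^2N^2\delta/\sigma)^d$. There are at most $(2N+1)^{2d}$ pairs with fewer points. For each, the difference of the means has density at most $(d/(2\pi\sigma^2))^{d/2}$. A ball of radius $\delta$ has volume at most $(2\pi e\delta^2/d)^{d/2}$. Multiplying these three bounds proves (c). ∎

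### 4.2 Coincidences

We name two kinds of unlikely relations among a few points.

A *linear coincidence of order $k$ at $i$* is an integer vector $\lambda$ with $\lambda_i\ne0$, $\|\lambda\|_1\le k$ and $\|\sum_j\lambda_jx_j\|\le k\delta$.

A *quadratic coincidence of order $k$ at $i$* is a pair $\lambda,\lambda'\in\{0,\pm1\}^N$ with the following properties. Each vector has at most $k$ nonzero entries, a nonzero entry at $i$, and a nonzero sum. The points $y=\sum_j\lambda_jx_j/\sum_j\lambda_j$ and $y'=\sum_j\lambda'_jx_j/\sum_j\lambda'_j$ satisfy

$$\|y-y'\|\ge\delta/4,\qquad \big|\,\|x_i-y\|^2-\|x_i-y'\|^2\big|\le9R\eta. \tag{5}$$

Finally, the coefficients of $x_i$ in $y$ and $y'$ are not both equal to $1$.

**LEMMA 4.2.** *Fix the coefficient vectors, and condition on all points other than $x_i$. A linear coincidence of order $k$ at $i$ has probability at most $k\delta/\sigma$. A quadratic one has probability at most $\max\{5k\sqrt{R\eta}/\sigma,\ 36R\eta/(\sigma\delta)\}$.*

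*Proof.* The linear case follows from $|\lambda_i|\ge1$. In the quadratic case, let $\alpha$ and $\alpha'$ be the coefficients of $x_i$ in $x_i-y$ and $x_i-y'$. Each has the form $1-1/n$ for an integer $n$ with $1\le|n|\le k$. So each lies in $\{0\}\cup[1/2,2]$, and they are not both zero.

Suppose $\alpha\ne\alpha'$. As a function of the first coordinate of $x_i$, the difference of squares in (5) is a quadratic whose leading coefficient has absolute value at least $1/(2k^2)$. It lies in $[-9R\eta,9R\eta]$ on a set of length at most $12k\sqrt{R\eta}$. This gives the first bound.

Suppose $\alpha=\alpha'$. Then $y-y'$ does not depend on $x_i$, and the difference of squares is affine in $x_i$. If (5) holds, its gradient has norm $2\alpha\|y-y'\|\ge\delta/4$. So $x_i$ lies within $36R\eta/\delta$ of a fixed hyperplane. ∎

### 4.3 Stalled Patterns

The next definitions adapt the transition blueprints of [1]. We state them without reference to an execution, because we will apply them to groups of clusters.

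A *pattern* is a weakly connected directed multigraph without loops. It has $v$ vertices, with $2\le v\le K$, and $m$ edges labeled by distinct data points. Some number $f$ of the edges are *marked*. Put $I_{ai}=1$ if edge $i$ enters vertex $a$, $I_{ai}=-1$ if it leaves $a$, and $I_{ai}=0$ otherwise. Let

$$\beta_a=\sum_iI_{ai},\qquad Y_a=\sum_iI_{ai}x_i .$$

A vertex is *balanced* if $\beta_a=0$. The pattern is *stalled* if (P1) holds and there are points $c_a\in\mathcal B$ such that:

- **(S1)** $\|c_a-c_b\|\ge\delta/2$ for every unmarked edge between $a$ and $b$;
- **(S2)** $\|Y_a-\beta_ac_a\|\le\eta$ for every vertex $a$;
- **(S3)** $\big|\,\|x_i-c_a\|-\|x_i-c_b\|\,\big|\le\eta$ for every edge $i$ between $a$ and $b$.

Consider an unmarked edge $i$ between $a$ and $b$ in a stalled pattern. First,

$$\|x_i-c_a\|>\eta, \tag{6}$$

since otherwise (S3) gives $\|c_a-c_b\|\le3\eta<\delta/2$. Second, (5) holds for any $y$ within $\eta$ of $c_a$ and any $y'$ within $\eta$ of $c_b$. Indeed, $\|y-y'\|\ge\delta/2-2\eta$, and the two distances from $x_i$ differ by at most $3\eta$ and sum to at most $3R$. For an unbalanced vertex, (S2) says that $\hat c_a:=Y_a/\beta_a$ is within $\eta$ of $c_a$.

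Call a pattern *dense* if $v\le3m/4+2f$ and, in case all vertices are balanced, also $v\le m/2+2f$.

**LEMMA 4.3.** *A stalled pattern that is not dense has an unmarked edge $i$ with one of two properties. Either $\|x_i-x_j\|\le\eta$ for some $j\ne i$, or there is a quadratic coincidence of order $3$ at $i$ that involves at most four points.*

*Proof.* Suppose no such edge exists. Give an edge between $a$ and $b$ the weight $1/\deg a+1/\deg b$. The weights sum to $v$, and a marked edge has weight at most $2$.

Let $i$ be unmarked. By (S2) and (6), neither endpoint has degree $1$. Neither is balanced of degree $2$, since (S2) would give $\|x_i-x_j\|\le\eta$. If the degrees were $(2,2)$ or $(2,3)$, both endpoints would therefore be unbalanced. Then $\hat c_a$ and $\hat c_b$ would give a quadratic coincidence on at most four points, because $x_i$ has coefficient $1/2$ at an endpoint of degree $2$.

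So the weight of $i$ is at most $3/4$. If all vertices are balanced, both degrees are at least $4$ and the weight is at most $1/2$. Hence the pattern is dense. ∎

**LEMMA 4.4.** *Let $m\ge12f$. The probability that some dense pattern with $m$ edges, $f$ of them marked, is stalled is at most*

$$(CN)^mK^f(K^2\xi)^{m/4+1/2-3f}.$$

*Proof.* Fix such a pattern and put $r=m-v+1-f\ge1$. Choose a spanning tree, rooted at an unbalanced vertex if there is one. Choose $r$ unmarked edges outside the tree and call them *free*. Let $v_0$ be the number of balanced vertices. Let $n_0$ be $d$ times the number of balanced vertices other than the root.

*Balanced vertices.* Condition (S2) requires $\|Y_a\|\le\eta$ at every balanced vertex. Reveal the points outside the tree, and then the tree edges from the leaves upward. The last point revealed in $Y_a$ is the one on the edge from $a$ to its parent. So the requirement holds at all balanced vertices other than the root with probability at most $(\eta/\sigma)^{n_0}$.

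*Free edges.* Condition on all $Y_a$ and on the points that label neither tree edges nor free edges. This fixes $\hat c_a$ at the unbalanced vertices. At each balanced vertex, choose $\hat c_a$ from a fixed $\eta$-net of $\mathcal B$. There are at most $(2R/\eta)^{v_0d}$ choices. If the pattern is stalled, then for some choice (5) holds on every free edge. Each free point then lies within $w=18R\eta/\delta$ of a hyperplane that is now fixed.

Let $F$ be the matrix whose $r$ columns are the signed fundamental cycles of the free edges. Its rows at the free edges form the identity matrix. The changes to the remaining points that preserve every $Y_a$ are exactly $FU$ with $U\in\mathbb R^{r\times d}$. So the free points are conditionally Gaussian, with independent coordinates and covariance $\sigma^2(F^\top F)^{-1}$ in each coordinate. A fundamental cycle matrix is totally unimodular [13], and the Cauchy–Binet formula gives $\det(F^\top F)\le2^m$.

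The signed distances of the free points from their hyperplanes have covariance $\sigma^2(F^\top F)^{-1}\circ\Gamma$. Here $\Gamma$ is the Gram matrix of the unit normals and $\circ$ is the entrywise product. Oppenheim's inequality [5] states that $\det(A\circ\Gamma)\ge\det A\prod_i\Gamma_{ii}$ for positive semidefinite $A$ and $\Gamma$. The joint density is therefore at most $2^{m/2}(\sqrt{2\pi}\sigma)^{-r}$. All $r$ distances are at most $w$ with probability at most $2^{m/2}(w/\sigma)^r$.

*One pattern.* The fixed pattern is thus stalled with probability at most

$$(\eta/\sigma)^{n_0}\min\Big\{1,\ (2R/\eta)^{v_0d}\,2^{m/2}(w/\sigma)^r\Big\}. \tag{7}$$

Put $r'=r$ if some vertex is unbalanced, and $r'=r/2$ otherwise. We claim that (7) is at most $2^{m/2}\xi^{r'}$. If $n_0\ge r'$, this follows from $\eta/\sigma\le\xi$.

Suppose $n_0<r'$. If some vertex is unbalanced, then $v_0d=n_0$, and we use the second term of the minimum. Otherwise $v_0d\le2n_0$, and we use $\min\{1,y\}\le\sqrt y$. In both cases (7) is at most $2^{m/2}(2\rho)^{n_0}(w/\sigma)^{r'}$. Since $2\rho w/\sigma=\xi$, the claim follows.

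*All patterns.* Density gives $v\le m$ and $r'\ge m/4+1/2-3f$. Up to renaming vertices, the number of patterns with given $v$ is at most

$$2^m\binom Nm\frac{v^{2m}}{v!}\le(2e^2N)^mK^{m-v}\le(2e^2N)^mK^{f+2r'}.$$

We multiply by $2^{m/2}\xi^{r'}$, use $K^2\xi\le1$, and sum over $v\le m$ and the two cases for $r'$. ∎

## 5 CONVERGENCE PROPERTY OF FAIR SCHEDULES

In this section, we bound the length $T^*$ of the longest valid $W$-fair execution on the smoothed input of Section 2.2. We state both bounds, prove three deterministic lemmas, and then derive the explicit bound and the moment bound in turn.

**THEOREM 5.1.** *For every integer $\nu\ge1$, there is a constant $A_\nu$ depending only on $\nu$ such that*

$$\mathbb E\big[(T^*)^\nu\big]\le(NWd/\sigma)^{A_\nu}.$$

**THEOREM 5.2.** *Let $0<p<1$ and $\rho=\sqrt d/\sigma+2\sqrt d+2\sqrt{2\ln(5N/p)}$. With probability at least $1-p$,*

$$T^*\le C\,W^3N^{29}\rho^{10}p^{-8}\ln(\rho/p).$$

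### 5.1 Groups of Nearby Centroids

In the next three lemmas, (P1) and (P2) hold and the execution is valid and $W$-fair. We set

$$\gamma=\frac{\eta}{9N},\qquad h_0=\frac{\gamma\delta}{8R}\le\gamma .$$

**LEMMA 5.3 (Gap).** *Consider an epoch with no deletion and with movement $h$. At its end, let two clusters have centroids at distance $\ell$. If they do not form a flat pair, then $\ell>\delta$ or $\ell<8Rh/\delta$.*

*Proof.* Let the epoch end at time $t$, and write $h[s,s']$ for the movement between times $s$ and $s'$. Fix a point $i$, and take $s,u,b$ from the fairness condition for this epoch. Later moves of $i$ only shorten its distance to its centroid. Using (1), for every cluster $a$,

$$\begin{aligned}
\|x_i-\theta^t_{z_i^t}\|&\le\|x_i-\theta_b^u\|+h[u,t]\le\|x_i-\theta_b^s\|+h[s,t]\\
&\le\|x_i-\theta_a^s\|+h\le\|x_i-\theta_a^t\|+2h .
\end{aligned}$$

So the squared distance from $x_i$ to its own centroid exceeds its squared distance to any other centroid by at most $4Rh$.

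By (P2), $\ell>0$. For a point in one of the two clusters, let $y_i$ be its signed distance from their bisector, positive on the side of the other centroid. Then $y_i\le2Rh/\ell$, and the average of $y_i$ over either cluster is $-\ell/2$. Since $|y_i|=2\max(y_i,0)-y_i$, the average of $|y_i|$ is at most $4Rh/\ell+\ell/2$. If $8Rh/\delta\le\ell\le\delta$, this is at most $\delta$ and the pair is flat. ∎

A *group* $G$ is a set of clusters. Its point set at time $t$ is $X_G^t=\bigcup_{a\in G}C_a^t$.

**LEMMA 5.4 (Contraction).** *Consider a block with no deletion and with drop at most $\gamma^2$. Partition the clusters into groups. Suppose that throughout the block the centroids of each group $G$ stay within $4\gamma$ of a point $c_G\in\mathcal B$. Then, for any two times $t,t'$ of the block,*

$$\Big\|\sum_{i\in X_G^{t'}}(x_i-c_G)-\sum_{i\in X_G^t}(x_i-c_G)\Big\|\le\eta. \tag{8}$$

*For one update, form the multigraph on the groups whose edges are the points that change group. Each of its components satisfies (S2) and (S3) with the points $c_G$.*

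*Proof.* Each sum in (8) has the form $\sum_{a\in G}|C_a|(\theta_a-c_G)$, so its norm is at most $4N\gamma$. This proves (8), and (S2) is the case $t'=t+1$. A move shortens the distance to the centroid by at most $\gamma$. So the difference in (S3) is at most $9\gamma\le\eta$. ∎

**LEMMA 5.5 (Growth).** *In a block with no deletion, consider $L$ disjoint epochs with positive drops. Let their end times be $t_1<\dots<t_L$ and their movements be $h_1,\dots,h_L$. Partition the clusters into groups, and suppose that each group has the same point set at all $t_j$. Suppose also that each group satisfies one of the following.*

1. *Its points have the same labels at all $t_j$.*
2. *For every $j$, its centroids at time $t_j$ have diameter at most $16Rh_j/\delta$.*

*Then*

$$L\le2+\frac{256NWR^2}{\delta^2}\ln\frac{2NR^2}{\omega^2}. \tag{9}$$

*Proof.* Assume $L\ge2$. Let $\mu_G$ be the mean of the points of $G$ at these times. Summing over the groups that satisfy condition 2, define

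$$E_j=\sum_G\sum_{a\in G}|C_a^{t_j}|\,\|\theta_a^{t_j}-\mu_G\|^2 .$$

Such a group contributes $\sum_{i\in X_G}\|x_i-\mu_G\|^2$ to $Q^{t_j}+E_j$. The other groups also make a constant contribution. So $Q^{t_j}+E_j$ does not depend on $j$.

Let $\Delta_j$ be the drop of epoch $j$, and put $\kappa=\delta^2/(256NWR^2)$. Condition 2 and (3) give $E_j\le N(16Rh_j/\delta)^2\le\Delta_j/\kappa$. For $j\ge2$, it follows that

$$E_j-E_{j-1}=Q^{t_{j-1}}-Q^{t_j}\ge\Delta_j\ge\kappa E_j ,$$

and hence $E_j\ge e^\kappa E_{j-1}$. Moreover $E_2\ge\Delta_2>0$, so some group in the sum has two clusters. By (P2), $E_2\ge\omega^2/2$. Since $E_L\le NR^2$, we obtain (9). ∎

### 5.2 Proof of the Explicit Bound

Choose

$$R=\rho\sigma,\qquad \omega=\frac{p\sigma}{5\cdot6^N},\qquad \delta=\frac{c_1p\sigma}{N^2},\qquad \eta=\frac{c_2p^2\sigma}{N^8\rho^2},$$

where $c_1$ and then $c_2$ are sufficiently small absolute constants. Then $K^2\xi\le c_3p/N^4$ with $c_3=36c_2/c_1$, and (4) holds. Each of the following events has probability at most $p/5$.

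- (P1) fails.
- (P2) fails.
- A flat pair exists.
- A quadratic coincidence of order $3$ occurs on at most four points. There are at most $CN^4$ candidates, and Lemma 4.2 applies.
- A dense pattern without marks is stalled. By Lemma 4.4, the probability is at most $(c_3p)^{1/2}\sum_{m\ge2}\big(C(c_3p)^{1/4}\big)^m$.

Assume that none occurs. Two points within $\eta$ would form a flat pair. So Lemma 4.3 shows that no pattern without marks is stalled.

Fix an execution and divide it into consecutive epochs, keeping those that start before $T$. Call an epoch *quiet* if it has no deletion and its drop is at most $h_0^2/W$. By (3), its movement is at most $h_0$.

At the end of a quiet epoch, Lemma 5.3 shows that every distance between centroids is less than $\gamma$ or greater than $\delta$. Since $2\gamma<\delta$, being at distance less than $\gamma$ is an equivalence relation. Take its classes as groups, and let $c_G$ be the current position of one centroid of $G$.

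Suppose the next epoch is also quiet. Lemma 5.4 applies to it, and the points $c_G$ are more than $\delta$ apart. Any move between groups would therefore produce a stalled pattern without marks. So no point changes group. At the end of that epoch, distances within a group are at most $3\gamma$, and distances between groups exceed $\delta-2\gamma$. So the equivalence classes are unchanged.

A run of consecutive quiet epochs thus satisfies the hypotheses of Lemma 5.5, with condition 2 supplied by Lemma 5.3. Its length is at most $CWN^6\rho^2p^{-2}\ln(\rho/p)$. The number of epochs that are not quiet is at most

$$K+NR^2W/h_0^2\le CWN^{23}\rho^8p^{-6}.$$

Multiplying these two bounds and the epoch length $W$ proves Theorem 5.2. ∎

### 5.3 Proof of the Moment Bound

The tail in Theorem 5.2 is too heavy to integrate, because a single coincidence defeats its proof. We now allow a bounded set of exceptional points.

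Fix an integer $q\ge2$ and put $M=NWd/\sigma$. We write $C_q$ for sufficiently large constants that depend only on $q$. For every integer $\tau\ge M^{C_q}$, we will prove

$$\Pr[T^*>\tau^{28}]\le M^{C_q}\tau^{-q}. \tag{10}$$

Taking $q=28\nu+1$ and summing this tail gives Theorem 5.1. Call an event *negligible* if its probability is at most $M^{C_q}\tau^{-q}$. Choose

$$R=\sigma\tau,\qquad\delta=\sigma/\tau,\qquad\eta=\sigma/\tau^4,\qquad\omega=\sigma6^{-N}\tau^{-q}.$$

Then $\xi=36/\tau$ and (4) holds. The failures of (P1) and (P2) are negligible.

**Step 1: There are few exceptional points.** Let $J(k)$ be the set of points at which some coincidence of order $k$ occurs. These sets increase with $k$. For $k$ depending only on $q$, we claim that $|J(k)|>2kq$ is negligible.

Each coincidence involves at most $2k$ points. If $|J(k)|>2kq$, we can therefore choose $q$ coincidences in order, each at a point that is not involved in the earlier ones. Fix such a sequence of candidates, and integrate over the $q$ chosen points in reverse order. By Lemma 4.2, all of them occur with probability at most $(36k/\tau)^q$. There are at most $M^{C_q}$ sequences, which proves the claim.

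Set

$$f_1=4q^3,\qquad m_1=24f_1,\qquad J_1=J(2q^2),\qquad J=J(2m_1^2)\supseteq J_1 .$$

Outside a negligible event, $|J_1|\le f_1$ and $|J|\le4m_1^2q$.

**Step 2: Flat pairs and stalled patterns are small.** We show that two more properties hold outside a negligible event.

*(a) Both sets of every flat pair are contained in $J_1$.*

If $d\ge q$, the existence of a flat pair is negligible by Lemma 4.1(c). If $d<q$, Lemma 4.1(b) with $k=q$ lets us assume that every flat pair $A,A'$ has fewer than $2q$ points. Then $|A'|\mathbf 1_A-|A|\mathbf 1_{A'}$ is a linear coincidence of order $2q^2$ at each of these points.

*(b) A stalled pattern whose marked edges are exactly its edges in $J_1$ has fewer than $m_1$ edges.*

Such a pattern is dense by Lemma 4.3. For $m\ge m_1$ and $f\le f_1$, the bound in Lemma 4.4 is at most $(CNK)^m(36K^2/\tau)^{m/8}\le\tau^{-m/16}$. The sum over $m$ and $f$ is negligible.

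Fix data with all the properties above. The rest of the proof is deterministic.

**Step 3: Forming groups.** Put $\Lambda=\tau^6$ and $\Delta_0=h_0^2/((\Lambda+1)W)$. Suppose that some execution contains $\Lambda+1$ consecutive epochs before time $T$, with no deletion and with total drop at most $\Delta_0$. We derive a contradiction.

By (3), the total movement is at most $h_0$. Let $t_0$ be the end of the first epoch, and let $\mathcal I$ be the interval from $t_0$ to the end of the last. Apply Lemma 5.3 to the $W$ updates that precede any time in $\mathcal I$. With (a), it shows that two clusters whose centroids are then at a distance in $[\gamma,\delta]$ are both contained in $J_1$.

Call a cluster *irregular* if, at time $t_0$, another centroid is at a distance in $[3\gamma,\delta/2]$ from its own. That distance stays in $[\gamma,\delta]$. So an irregular cluster is contained in $J_1$ throughout $\mathcal I$.

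Make each irregular cluster a group by itself. Among the other clusters, being at distance less than $3\gamma$ at time $t_0$ is an equivalence relation, because $6\gamma\le\delta/2$. Take its classes as the remaining groups. Let $c_G$ be the position at time $t_0$ of one centroid of $G$.

Lemma 5.4 applies on $\mathcal I$. A point outside $J_1$ never enters or leaves an irregular cluster. If it changes group, the two points $c_G$ are therefore more than $\delta/2$ apart. So each component of the moves between groups in one update is a stalled pattern, once its edges in $J_1$ are marked. By (b), it has fewer than $m_1$ edges.

**Step 4: The exceptional points determine the groups.** We claim that if the points of $J$ have the same labels at two times $t,t'\in\mathcal I$, then $X_G^t=X_G^{t'}$ for every group $G$.

This is clear if no point outside $J$ enters or leaves $G$ during $\mathcal I$. Otherwise, consider an update in which some $i\notin J$ does so, and the pattern that contains this edge. Neither endpoint of $i$ is balanced, since (S2) would give a linear coincidence at $i$. There is also no quadratic coincidence at $i$, so $x_i$ has coefficient $1$ in $\hat c_G$. Hence $\beta_G=I_{Gi}=\pm1$.

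The same holds for every point outside $J$ that enters or leaves $G$ in this update. Let $S$ be the set of these points. They all move in the same direction, and

$$\Big\|\sum_j\lambda_jx_j-c_G\Big\|\le\eta, \tag{11}$$

where $\lambda_j=I_{Gj}/\beta_G\in\{0,\pm1\}$. The vector $\lambda$ has $\|\lambda\|_1<m_1$ and agrees with $\mathbf 1_S$ outside $J$.

Let another such update give $\lambda'$ and $S'$. By (11), $\|\sum_j(\lambda_j-\lambda'_j)x_j\|\le2\eta$. So $\lambda-\lambda'$ vanishes outside $J$, and $S'=S$. Therefore, throughout $\mathcal I$, the points of $G$ outside $J$ consist of a fixed set together with either all of $S$ or none of it.

If $X_G^t\ne X_G^{t'}$, these sets thus differ by exactly $S$. Then (8) gives

$$\Big\|\sum_{j\in S}(x_j-c_G)\Big\|\le\eta .$$

For $|S|=1$, this contradicts (6). For $|S|\ge2$, put $\lambda''=|S|\lambda-\mathbf 1_S$. Combining the last display with (11) gives $\|\sum_j\lambda''_jx_j\|\le(|S|+1)\eta$. Also $\|\lambda''\|_1\le2m_1^2$ and $\lambda''_i=|S|-1\ne0$. So $i\in J$, a contradiction. The claim follows.

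**Step 5: Applying the growth lemma.** Among the last $\Lambda$ epochs, at least $\Lambda/K^{|J|}$ end with the same labels on $J$. By Step 4, each group has the same point set at all these end times.

A group whose point set is contained in $J$ satisfies condition 1 of Lemma 5.5. Any other group has, at each of these times, a cluster with a point outside $J$. By (a), that cluster belongs to no flat pair. The other centroids of the group are within $8\gamma\le\delta$ of its centroid, and hence within $8Rh_j/\delta$ by Lemma 5.3. So the group satisfies condition 2. Lemma 5.5 now gives

$$\frac{\tau^6}{K^{|J|}}\le2+256NW\tau^4\ln\big(2N\,36^N\tau^{2q+2}\big).$$

This is false for $\tau\ge M^{C_q}$, which is the required contradiction.

Thus every block of $\Lambda+1$ epochs before time $T$ deletes a cluster or has drop greater than $\Delta_0$. Since $h_0=\sigma/(72N\tau^6)$, we have $NR^2/\Delta_0\le\tau^{21}$. Every valid $W$-fair execution therefore satisfies

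$$T\le W(\tau^6+1)(K+\tau^{21}+1)\le\tau^{28}.$$

This proves (10) and Theorem 5.1. ∎

## 6 APDP WITHOUT THE CHECK

In this section, we show that a version gap of one does not by itself ensure convergence. The example needs only one worker, which makes a full pass between consecutive pulls.

**THEOREM 6.1.** *Let $K=3$, $d\ge1$ and $N=7n$. There are unperturbed points and initial centers in $[0,1]^d$, and a fixed APDP schedule that processes every point in every round, with the following property. If*

$$\sigma\le\frac1{500(\sqrt d+2\sqrt{\ln N})},$$

*then with probability at least $1-1/N$, APDP without the check never visits a fixed point, and $3N/7$ points change cluster at every update after the initial assignment. For every $\sigma>0$, this happens with positive probability, so the expected convergence time is infinite.*

*Proof.* We first work on a line, without noise. Place $n$ points at each of $0,2,10,11$, and $3n$ points at $1$. Call $2n$ of the points at $1$ *early* and the other $n$ *late*. In every round, the worker processes the early points before the newest centroids arrive, and all other points afterward. Thus, for $t\ge1$, the early points get their labels in $z^{t+1}$ from $\theta^{t-1}$, and all others get them from $\theta^t$.

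Start from the centers $\theta^0=(-4,5,16)$, and let $z^1$ assign all points by $\theta^0$. The points at $0$, $2$ and $11$ always have labels $1$, $2$ and $3$, respectively. The other labels evolve as follows.

| $t$ | Early points | Late points | Points at $10$ | $\theta^t$ | Cluster nearest to position $1$ |
|---|---|---|---|---|---|
| 0 | | | | $(-4,\,5,\,16)$ | 2 |
| 1 | 2 | 2 | 2 | $(0,\,3,\,11)$ | 1 |
| 2 | 2 | 1 | 3 | $(1/2,\,4/3,\,21/2)$ | 2 |
| 3 | 1 | 2 | 3 | $(2/3,\,3/2,\,21/2)$ | 1 |
| 4 | 2 | 1 | 3 | $(1/2,\,4/3,\,21/2)$ | 2 |
| 5 | 1 | 2 | 3 | $(2/3,\,3/2,\,21/2)$ | 1 |

Each state is determined by the preceding two, so the execution has period two from $t=2$ on. All $3n$ points at $1$ change cluster at every update from then on. The late points are never assigned to their nearest centroid. In the single update from $z^1$ to $z^2$, only $2n$ points move; we count this start-up round as part of the initial assignment.

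In every decision, the nearest centroid wins by a margin of at least $1/6$. Embed the line in $\mathbb R^d$, and displace each point by less than $1/24$. For the assignments in the table, every distance from a point to a centroid changes by less than $1/12$. By induction, the execution is unchanged.

The map $x\mapsto(x+4)/20$ places the example on an edge of the unit cube and changes the tolerance to $1/480$. With probability at least $1-1/N$, all $\|g_i\|$ are at most $\sqrt d+2\sqrt{\ln N}$. For the stated $\sigma$, the noise is then within the tolerance. For any $\sigma>0$, it is within the tolerance with positive probability. ∎

With the check, the same schedule is valid and $2$-fair, so Theorems 5.1 and 5.2 apply to it.

## 7 RELATED WORKS

Neal and Hinton [10] justified partial E steps by showing that they improve a single objective. Frequent updates [19], flexible synchronization [18] and PDP [20] bring this idea to distributed systems. Srivastava, DePalma and Liu [15] study the asymptotic convergence of an EM algorithm that waits for only a fraction of the workers. Karimi et al. [6] bound the number of steps that incremental EM with uniform sampling needs to reach an approximate stationary point of a smooth likelihood. These results do not bound the time that K-means needs to reach an exact fixed point. Our fairness condition is a form of the partial asynchronism of Bertsekas and Tsitsiklis [3].

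Smoothed analysis is due to Spielman and Teng [14]. It was applied to Lloyd's method by Arthur and Vassilvitskii [2] and by Manthey and Röglin [8], before the polynomial bound of [1]. That paper, the closest to ours, obtains $O(N^{34}K^{34}d^8\sigma^{-6}\log^4N)$ expected iterations. Section 4 owes its plan to [1]: transition graphs, approximate centers for unbalanced clusters, a net for balanced ones, and separate treatment of small degrees. Replacing a hyperplane by one through data points comes from [2]. The gap, contraction and growth arguments of Section 5, and the treatment of exceptional points, are what take us from full batches to fair schedules and from the mean to all moments. We know of no earlier polynomial smoothed bound for these schedules when $K$ and $d$ are unrestricted.

Har-Peled and Sadri [4] give bounds in terms of the spread for single-point updates, and for a lazy variant that stops at approximate fixed points. Hartigan's method [16] also moves one point at a time, but it can move a point to a farther centroid. Its executions need not be valid, and our theorems do not cover it. Manthey and van Rhijn [9] bound its smoothed complexity by $K^{12Kd}\,\mathrm{poly}(N,K,d,1/\sigma)$.

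Validating speculative work is an established technique. Kung and Robinson [7] introduced optimistic concurrency control, and Pan et al. [11] applied it to clustering. Raff and Slawinski [12] certify batched Hartigan moves against centroid drift. Our check is in the same spirit. It does not try to reproduce a serial execution, since the convergence theorems need only validity and fairness.

## 8 CONCLUSION

On Gaussian-perturbed data, K-means does not need a full-batch barrier to converge in polynomial time. It suffices that points move only to closer current centroids and that every point is revisited within polynomially many updates. Fair executions of synchronous PDP therefore keep the smoothed guarantee of BSP. APDP can lose convergence altogether, and a local check restores it.

Our exponents are large, and the theorems do not show that frequent pulls are faster than full batches. We also leave open whether the number of passes made by the slowest worker has a polynomial bound that is independent of $W$.
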